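# OPTIMAL COMPUTATION AND COMMUNICATION FOR DISTRIBUTED STRONGLY CONCAVE-CONVEX SADDLE-POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study bilinearly coupled saddle-point problems whose data is spread over a weight-balanced directed network. Only the global cost is strongly concave-convex; the local costs need not be convex or concave. Qureshi and Khan proved that gradient tracking converges linearly in this setting for sufficiently small step-sizes. Under the same assumptions, we construct a method that is simultaneously optimal, up to absolute constants, in both kinds of gradient evaluations, in matrix-vector products, and in communication rounds. Its round count is governed by the deviations of the local costs from their average, and it never transmits a coupling matrix. A second method needs no distinguished node and has the optimal dependence on the spectral gap. Optimality is established through lower bounds for linear-span methods.

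***Index Terms*—** Distributed min-max optimization, optimal complexity, data heterogeneity, gradient sliding

## 1. INTRODUCTION AND RELATED WORK

Regression, policy evaluation and regularized risk minimization all lead to problems of the form

$$\min_x\max_y\; G(x)+\langle y,\overline Px\rangle-H(y).$$

If $G$ is convex, $H$ is strongly convex and $\overline P$ has full column rank, gradient descent-ascent (**GDA**) converges linearly [3]. On a single machine, [4] accelerates this rate, and [5] obtains optimal separate counts for $\nabla G$, $\nabla H$ and products with $\overline P$. The recent work [6] treats nonlinear couplings when both $G$ and $H$ are strongly convex. Over a network, communication is a fourth cost, and convexity may hold only after averaging.

For distributed minimization, [7] gives optimal rates with convex local costs, and [8] allows nonconvex ones at the price of a logarithmic factor. When the local costs are similar, fewer rounds suffice [9–12]. In particular, [12] is optimal in both rounds and gradients for master-worker networks with convex local costs.

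Less is known for saddle-points. Theorem 1 of Qureshi and Khan [1] states that **GT-GDA**, which combines gradient tracking with consensus on the coupling matrices, converges linearly for small enough step-sizes. Their explicit bound [2] contains the terms $\gamma^6\kappa^3/(1-\lambda)^4$ and $\gamma^2\kappa^5$. Here $\kappa$ and $\gamma$ are the condition numbers of the costs and the coupling, and $1-\lambda$ is the spectral gap. Combining an accelerated method with consensus [13] gives round counts governed by the full condition numbers, as does running [5] with exact aggregation. Similarity is exploited in [12, 14], but their linear rates require strong convexity in both variables and convex-concave local costs. Their round counts are also linear in the dissimilarity.

Our contributions, under the assumptions of [1], are as follows.

(i) We give a method, **SL-GDA**, with the three optimal single-machine oracle counts. Its round count grows only with the *square roots* of the dissimilarities of the two separable terms. The main tool is a sliding result for several nonconvex and skew-symmetric terms, of which only the sum is monotone.

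(ii) We give a method, **TT-GDA**, in which all nodes play the same role. On the full problem class of [1], its round count is optimal with no logarithm of the condition numbers or of the network size multiplying $\log(1/\epsilon)$.

(iii) We prove lower bounds for all four costs, on symmetric and on directed networks.

Section 2 states the problem, and Section 3 constructs the methods. Section 4 contains the theorems and their proofs. Section 5 compares the bounds on examples, and Section 6 concludes.

## 2. PROBLEM FORMULATION

A network of $n\ge2$ nodes is to solve

$$\mathbf P:\ \min_{x\in\mathbb R^{p_x}}\max_{y\in\mathbb R^{p_y}}\frac1n\sum_{i=1}^n\big[g_i(x)+\langle y,P_ix\rangle-h_i(y)\big],$$

where $g_i,h_i,P_i$ are private to node $i$. Their averages are $G,H,\overline P$.

**Assumption 1** (Network). *The graph is strongly connected, and its weight matrix $W=\{w_{ir}\}$ is primitive and doubly stochastic.*

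**Assumption 2** (Costs). *Every $\nabla g_i$ is $\ell_1$-Lipschitz and every $\nabla h_i$ is $\ell_2$-Lipschitz. The average $G$ is convex, and $H$ is $\mu$-strongly convex.*

**Assumption 3** (Coupling). *For some $\sigma_m>0$, we have $\|\overline Px\|\ge\sigma_m\|x\|$ for all $x$.*

Let $\sigma_M\ge\max_i\|P_i\|$ and $\mu_x:=\sigma_m^2/\ell_2$. The primal cost $G(x)+H^*(\overline Px)$ is $\mu_x$-strongly convex, so there is a unique saddle-point $(x^*,y^*)$.

Choose $\nu_g\le2\ell_1$, $\nu_h\le2\ell_2$ and $\nu_P\le2\sigma_M$ such that, for all $i$,

$$\operatorname{Lip}(\nabla g_i-\nabla G)\le\nu_g,\quad \operatorname{Lip}(\nabla h_i-\nabla H)\le\nu_h,\quad \|P_i-\overline P\|\le\nu_P.$$

This adds no assumption, since the largest permitted values always work. Define

$$N_g=1+\sqrt{\ell_1/\mu_x},\qquad N_h=1+\sqrt{\ell_2/\mu},\qquad N_P=1+\sigma_M/\sqrt{\mu_x\mu},$$
$$K_g=1+\sqrt{\nu_g/\mu_x},\qquad K_h=1+\sqrt{\nu_h/\mu},\qquad K_P=1+\nu_P/\sqrt{\mu_x\mu}.$$

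Let $N$ and $K$ be the maxima of the first and second rows. Then $K\le2N$, and $K$ may be much smaller than $N$.

A *round* is one multiplication by $W$. Let $D$ be the directed diameter and $\Pi=\frac1n\mathbf 1\mathbf 1^\top$. Let $\tau$ be the least degree of a polynomial $\pi$ with $\pi(1)=1$ and $\|\pi(W)-\Pi\|\le\frac12$. It is finite by Assumption 1.

If $\lambda:=\|W-\Pi\|<1$, then $\tau=O((1-\lambda)^{-1})$. For symmetric $W$, Chebyshev polynomials give $\tau=O((1-\lambda)^{-1/2})$ [7]. Also $\|\pi(W)^j-\Pi\|\le2^{-j}$, so all entries of $\pi(W)^j$ are positive once $2^j>n$. Hence $D=O(\tau\log n)$.

## 3. ALGORITHM DEVELOPMENT

We work, and measure errors, in the variable $z=(\sqrt{\mu_x}\,x,\sqrt\mu\,y)$. Set

$$\phi_i(z)=4g_i(x)+4h_i(y),\quad S_i=\frac4{\sqrt{\mu_x\mu}}\begin{bmatrix}0&P_i^\top\\-P_i&0\end{bmatrix},\quad A_i(z)=\nabla\phi_i(z)+S_iz.$$

Write $\phi,S,A$ for the averages. Then $\phi$ is convex, $S$ is skew-symmetric, and the saddle-point $z^*$ is the zero of $A$. Moreover,

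$$\operatorname{Lip}\nabla\phi_i\le4N^2,\quad\|S_i\|\le4N,\quad\operatorname{Lip}\nabla(\phi_i-\phi)\le4K^2,\quad\|S_i-S\|\le4K.\tag1$$

**One epoch.** Both methods build on an iteration that combines the hybrid proximal extragradient step [15] with the averaging of [5, 16]. Given $T$ and $u^0=z^0$, put $\eta_k=25k/T^2$ and $\theta_k=2/(k+1)$. For $k=1,\dots,T$, choose an approximate zero $\hat z^k$ of

$$R_k(z)=z-z^{k-1}+\eta_k\big[\nabla\phi\big((1-\theta_k)u^{k-1}+\theta_kz\big)+Sz\big],$$

and update

$$z^k=\hat z^k-R_k(\hat z^k),\qquad u^k=(1-\theta_k)u^{k-1}+\theta_k\hat z^k.\tag2$$

The weights satisfy

$$\eta_k\le25/T,\qquad\eta_k\theta_k\le50/T^2.\tag3$$

**Sliding.** By (3), any summand of $A$ varies slowly inside $R_k$ once $T$ is large enough. It can then be replaced by a constant, whether or not it is convex. The following definition lets us repeat this reduction.

**Definition 1.** An *$m$-term system* with *sizes* $1\le M_1\le\dots\le M_m$ is a map

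$$A(z)=\beta z+b+\sum_{j=1}^m\big(\nabla\psi_j(z)+E_jz\big).$$

Here the scalar $\beta$ and vector $b$ are known, $\operatorname{Lip}\nabla\psi_j\le M_j^2$, and $E_j$ is skew-symmetric with $\|E_j\|\le M_j$. A *call* to term $j$ evaluates $\nabla\psi_j$ and $E_j$, each at a chosen point.

The *potential* of the system is $\phi=\frac\beta2\|\cdot\|^2+\langle b,\cdot\rangle+\sum_j\psi_j$, and its skew part is $S=\sum_jE_j$. The system is *regular* if $\phi$ is convex and $A$ has a zero $z^*$ with

$$\|z-z^*\|\le\|A(z)\|\quad\text{for all }z.\tag4$$

It is *strong* if $\phi$ is 1-strongly convex. A strong system is 1-strongly monotone and therefore regular.

---

**Algorithm 1** Routines of **SL-GDA**

Each routine takes an $m$-term system $A$ and a point $z^0$. If $m=0$, it returns $-b/\beta$.

**Freeze.** Replace term 1 by its value at $z^0$, obtaining $A'$. Return Solve$(2A',z^0)$, using sizes $2M_2,\dots,2M_m$.

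**Halve.** Run (2) with $T=\lceil200M_1\rceil$ and $\hat z^k=$ Freeze$(R_k,z^{k-1})$, using sizes $M_j/M_1$. Return $u^T$.

**Polish.** Let $J$ be the least integer with $4^J\ge8M_1^2$. Set $A^{(0)}=A$ and $v_0=z^0$. For $t=0,\dots,J-1$:

1. Obtain $v_{t+1}$ from $v_t$ by five successive runs of Halve on $4^{-t}A^{(t)}$.
2. Set $A^{(t+1)}(z)=A^{(t)}(z)+3\cdot4^t(z-v_{t+1})$.

Return Freeze$(4^{-J}A^{(J)},v_J)$. The system $4^{-t}A^{(t)}$ is given sizes $6\cdot2^{-t}M_j$.

**Solve.** Run Halve three times in succession, followed by Polish.

---

Polish is accumulative regularization [17, 18]. A related recursion, with frozen oracles and relative-error inner solves, appears in [6] for individually convex or convex-concave terms. One nonconvex term paired with one convex term is treated in [12].

As in [12], we split the global cost around that of node 1:

$$\phi=4g_1+4h_1+4(G-g_1)+4(H-h_1),\qquad S=S_1+(S-S_1).\tag5$$

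These six terms have sizes $4N_g,4N_h,4K_g,4K_h,4N_P,4K_P$, which we sort. In **SL-GDA**, node 1 runs Halve on (5) $\lceil\log_2(1/\epsilon)\rceil$ times and broadcasts the result.

Only the three differences in (5) need communication, and a call to one of them takes $2D$ rounds. Indeed, $U=((I+W)/2)^D$ has positive entries. If node 1 inputs $z$ and the others input zero, node $i$ receives $U_{i1}z$ and recovers $z$. If each node then inputs its local answer divided by $nU_{1i}$, node 1 receives the exact average. We assume that node $i$ stores $U_{i1}$ and $nU_{1i}$, which depend only on the network.

**Trajectory tracking.** To dispense with a distinguished node, we treat a whole epoch as one equation. For $\zeta=(z^1,\dots,z^T)$, let $u^k(\zeta)=\sum_{j\le k}\eta_jz^j/\sum_{j\le k}\eta_j$. Node $i$, whose current estimate is $v_i$, defines

$$[\mathcal F_i(\zeta)]_k=z^k-z^{k-1}+\eta_k\big[\nabla\phi_i(u^k(\zeta))+S_iz^k\big],\qquad z^0:=v_i.$$

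The zero of $\mathcal F=\frac1n\sum_i\mathcal F_i$ is the trajectory of (2) with $R_k(\hat z^k)=0$, started at the average of the $v_i$. Algorithm 2 finds it by gradient tracking with local solves, in the manner of [10]. Iterating on whole trajectories is the idea of waveform relaxation [19].

---

**Algorithm 2** **TT-GDA** at node $i$

**Require:** $v_i$; $T=\lceil4000K\rceil$; $L=2+(N/K)^2$; $Q=\pi(W)^{\lceil\log_2(36L)\rceil}$; $\zeta_i=(v_i,\dots,v_i)$; $c_i=0$.

In each epoch, perform the following *sweep* $\lceil\log_2(256L(4L)^T)\rceil$ times, and then set $v_i\leftarrow u^T(\zeta_i)$.

1. Compute $\tilde\zeta_i$ block by block. For $k=1,\dots,T$, apply Solve to the one-term system $z^k\mapsto2[\mathcal F_i(\cdot)+c_i]_k$, with size $1+N/K$. Fix the earlier blocks at their new values and start from block $k$ of $\zeta_i$.
2. $\zeta_i\leftarrow\sum_rQ_{ir}\tilde\zeta_r$.
3. $c_i\leftarrow\sum_rQ_{ir}\big(c_r+\mathcal F_r(\zeta_r)\big)-\mathcal F_i(\zeta_i)$.

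---

## 4. MAIN RESULTS AND CONVERGENCE ANALYSIS

In the theorems, $0<\epsilon\le\frac14$ and all hidden constants are absolute. A *product* is a multiplication by $P_i$ or $P_i^\top$. We write $\operatorname{rms}(a_i)=(\frac1n\sum_i\|a_i\|^2)^{1/2}$.

**Theorem 1.** *Under Assumptions 1–3, **SL-GDA** gives every node a point $z$ with $\|z-z^*\|\le\epsilon\|z^0-z^*\|$ after*

$$O\left(D\left(1+\frac{\sqrt{\nu_g\ell_2}}{\sigma_m}+\sqrt{\frac{\nu_h}\mu}+\frac{\nu_P}{\sigma_m}\sqrt{\frac{\ell_2}\mu}\right)\log\frac1\epsilon\right)=O\Big(DK\log\frac1\epsilon\Big)$$

*rounds. Each message is one vector in $\mathbb R^{p_x+p_y}$. Node 1 uses $O(N_g\log\frac1\epsilon)$ gradients of $g_1$, $O(N_h\log\frac1\epsilon)$ gradients of $h_1$, and $O(N_P\log\frac1\epsilon)$ products. At every other node, these bounds hold with $K_g,K_h,K_P$ in place of $N_g,N_h,N_P$.*

**Theorem 2.** *Under Assumptions 1–3, let $r_0=\operatorname{rms}(v_i-z^*)$ at initialization and $B=\operatorname{rms}(A_i(z^*))$. Then **TT-GDA** reaches $\operatorname{rms}(v_i-z^*)\le\epsilon(r_0+B)$ in*

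$$O\Big(\tau K\log^2(2+N/K)\log\frac1\epsilon\Big)$$

*rounds, which is always $O(\tau N\log\frac1\epsilon)$. Messages contain $O(K)$ vectors, and each node uses $O(NK\log(2+N/K)\log\frac1\epsilon)$ gradients and products.*

For the lower bounds we use the linear-span model of [5, 7, 14]. Each node holds a subspace of $\mathbb R^{p_x}$ and a subspace of $\mathbb R^{p_y}$, both initially zero. For $x,y$ in them, it may add $\nabla g_i(x)$, $\nabla h_i(y)$, $P_ix$ or $P_i^\top y$. In a round, it may add the entire subspaces of its in-neighbors. Outputs lie in these subspaces, and simultaneous calls at different nodes count once. Both of our methods, started at zero, are span methods.

**Theorem 3.** *Let $\ell_2\ge2\mu$, $\sigma_M\ge2\sigma_m$, and let $n$ be a multiple of 4. There are two networks on $n$ nodes satisfying Assumption 1 with $D=n-1$: a symmetric one with $(1-\lambda)^{-1/2}\le n$, and a directed one with $(1-\lambda)^{-1}\le4n$.*

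*On either network, a span method that outputs $z$ with $\|z-z^*\|\le\epsilon\|z^*\|$ needs, in the worst case over instances of $\mathbf P$ with the given constants:*

- *$\Omega(nK\log\frac1\epsilon)$ rounds;*
- *$\Omega(N_g\log\frac1\epsilon)$ gradients of the $g_i$;*
- *$\Omega(N_h\log\frac1\epsilon)$ gradients of the $h_i$;*
- *$\Omega(N_P\log\frac1\epsilon)$ products.*

*Each bound holds whenever its quantity $K$, $N_g$, $N_h$ or $N_P$ is at least 200.*

Both $D$ and $\tau$ are $O(n)$ on these networks. Hence Theorem 1 is optimal in all four costs at once. The round count of Theorem 2 is optimal up to $\log^2(2+N/K)$, with $B$ affecting only the constant inside the accuracy logarithm. On the full class of [1], where $K=\Theta(N)$, this gap disappears.

We begin the analysis by showing that $\mathbf P$ gives a regular system.

**Lemma 1.** *Under Assumptions 2 and 3, the operator $A$ of $\mathbf P$ satisfies (4).*

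*Proof.* Write $A(z)/4=r=(r_x,r_y)$, $\Delta=\nabla H(y)-\nabla H(y^*)$ and $q=\langle\Delta,y-y^*\rangle$. Convexity of $G$ gives $q\le\langle r,z-z^*\rangle$. Strong convexity and cocoercivity give $\mu\|y-y^*\|^2\le q$ and $\|\Delta\|^2\le\ell_2q$.

Since $\overline P(x-x^*)=\Delta-\sqrt\mu\,r_y$ and $\mu\le\ell_2$,

$$\mu_x\|x-x^*\|^2\le\|\overline P(x-x^*)\|^2/\ell_2\le2q+2\|r\|^2.$$

Thus $\|z-z^*\|^2\le3\|r\|\|z-z^*\|+2\|r\|^2$, which forces $\|z-z^*\|\le4\|r\|$. □

The next lemma shows that an epoch halves the error without strong monotonicity. Its last step is a smoothed-gap argument in the spirit of [20].

**Lemma 2.** *Apply (2) to a regular system. If $\|R_k(\hat z^k)\|\le\|\hat z^k-z^{k-1}\|$ for all $k$, then $\|u^T-z^*\|\le\frac12\|z^0-z^*\|$.*

*Proof.* Fix $p$ and define the convex function $\Gamma(u)=\phi(u)-\phi(p)+\langle Sp,u-p\rangle$, which vanishes at $p$. Let $\Sigma_k=\sum_{j\le k}\eta_j$. Since $\theta_k=\eta_k/\Sigma_k$,

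$$\eta_k(\hat z^k-p)=\eta_k(u^k-p)+\Sigma_{k-1}(u^k-u^{k-1}).$$

We also have $z^{k-1}-z^k=\eta_k(\nabla\phi(u^k)+S\hat z^k)$. Skew-symmetry and convexity therefore give

$$\langle z^{k-1}-z^k,\hat z^k-p\rangle=\eta_k\langle\nabla\Gamma(u^k),\hat z^k-p\rangle\ge\Sigma_k\Gamma(u^k)-\Sigma_{k-1}\Gamma(u^{k-1}).$$

Twice the left side equals

$$\|z^{k-1}-p\|^2-\|z^k-p\|^2+\|R_k(\hat z^k)\|^2-\|\hat z^k-z^{k-1}\|^2.$$

Summing over $k$ yields $2\Sigma_T\Gamma(u^T)\le\|z^0-p\|^2$ for every $p$, and $2\Sigma_T\ge25$.

The map $I+A$ is Lipschitz and strongly monotone, so we may choose $p$ with $p+A(p)=u^T$. Convexity gives $\Gamma(u^T)\ge\langle A(p),u^T-p\rangle=\|A(p)\|^2$. By (4),

$$5\|A(p)\|\le\|z^0-p\|\le\|z^0-z^*\|+\|A(p)\|.$$

Using (4) again, $\|u^T-z^*\|\le2\|A(p)\|\le\frac12\|z^0-z^*\|$. □

**Lemma 3** (Sliding with nonconvex terms). *The output $z$ of Algorithm 1 satisfies the following.*

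*(a) Freeze: $\|A(z)\|\le\frac12\|z-z^0\|$, if $A$ is strong, $m\ge1$ and $\operatorname{Lip}\nabla\psi_1+\|E_1\|\le\frac14$.*

*(b) Halve: $\|z-z^*\|\le\frac12\|z^0-z^*\|$, if $A$ is regular.*

*(c) Polish: $\|A(z)\|\le\|z^0-z^*\|$, if $A$ is strong.*

*(d) Solve: $\|A(z)\|\le\frac17\|z-z^0\|$, if $A$ is strong.*

*Each routine makes $O(M_j)$ calls to term $j$, for all $j$ simultaneously, with constants depending only on $m$.*

*Proof.* We use induction on $m$. For $m=0$, regularity implies $\beta\ne0$, and the output is exact. Assume the lemma for $m-1$.

(a) The potential of $A'$ is $\frac34$-strongly convex, so $2A'$ is a strong $(m-1)$-term system. Part (d) for $m-1$ gives $\|A'(z)\|\le\frac1{14}\|z-z^0\|$. Also $\|A(z)-A'(z)\|\le\frac14\|z-z^0\|$, and the bound follows. Term 1 is called once, and each other term $O(M_j)$ times.

(b) Since $\phi$ is convex, $R_k$ is a strong system. By (3), its term $j$ has gradient Lipschitz constant at most $50M_j^2/T^2$ and skew norm at most $25M_j/T$. Thus the sizes $M_j/M_1$ are valid, and term 1 satisfies the hypothesis of (a). Part (a) and Lemma 2 give the bound. Term $j$ is called $T\cdot O(M_j/M_1)=O(M_j)$ times.

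(c) The potential of $A^{(t)}$ is $4^t$-strongly convex, so $4^{-t}A^{(t)}$ is strong. Its assigned sizes bound its constants, and they are at least one because $2^J<6M_1$. The calls to term $j$ total $O(\sum_t2^{-t}M_j)=O(M_j)$.

Let $z_t^*$ be the zero of $A^{(t)}$, and let $\varrho=\|z^0-z^*\|$. We have $A^{(t)}(z_{t+1}^*)=3\cdot4^t(v_{t+1}-z_{t+1}^*)$, so monotonicity gives $\langle v_{t+1}-z_{t+1}^*,z_{t+1}^*-z_t^*\rangle\ge0$. Together with (b),

$$\|v_{t+1}-z_{t+1}^*\|\le\|v_{t+1}-z_t^*\|\le\tfrac1{32}\|v_t-z_t^*\|.$$

Hence $\|v_t-z_t^*\|\le32^{-t}\varrho$ and $\|v_{t+1}-v_t\|\le2\cdot32^{-t}\varrho$.

Part (a) applies to $\tilde A=4^{-J}A^{(J)}$, because $4^{-J}(M_1^2+M_1)\le\frac14$. With (4), it gives

$$2\|\tilde A(z)\|\le\|z-v_J\|\le\|\tilde A(z)\|+32^{-J}\varrho.$$

Thus $\|\tilde A(z)\|\le32^{-J}\varrho$ and $\|z-v_J\|\le2\cdot32^{-J}\varrho$. Summing increments gives $\|z-v_t\|\le4\cdot32^{-t}\varrho$ for $t\le J$. Removing the regularizers,

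$$\|A(z)\|\le8^{-J}\varrho+\sum_{t=0}^{J-1}12\cdot4^t\,32^{-t-1}\varrho\le\Big(\frac18+\frac37\Big)\varrho\le\varrho.$$

(d) By (b), (c) and (4), $8\|A(z)\|\le\|z^0-z^*\|\le\|z-z^0\|+\|A(z)\|$. □

**Proof of Theorem 1.** By Lemma 1, (5) is a regular six-term system. Lemma 3(b) gives the accuracy. In each run of Halve, the terms private to node 1 are called $O(N_g)$, $O(N_h)$ and $O(N_P)$ times. The three differences are called $O(K_g)$, $O(K_h)$ and $O(K_P)$ times. A call to a difference costs $2D$ rounds and $O(1)$ evaluations of the corresponding oracle at every node. Each of $K_g,K_h,K_P$ is at most twice the corresponding $N_g,N_h,N_P$, so the counts follow. □

For Theorem 2 we use an exponentially weighted norm on trajectories, as is classical for Picard iterations:

$$\|\zeta\|^2=\sum_{k=1}^T\omega^{2(k-1)}\|z^k\|^2,\qquad\omega=\frac1{4L}.$$

In this norm the conditioning of an epoch depends only on $N/K$.

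**Lemma 4.** *Each $\mathcal F_i$ is $L$-Lipschitz and $\frac12$-strongly monotone, and $\mathcal F_i-\mathcal F$ is $\frac1{32}$-Lipschitz.*

*Proof.* For two trajectories, let $\delta_k$ be the distance between their $k$-th blocks, and let $s_k=\sum_{j<k}\delta_j$. Delaying a sequence by one index multiplies its weighted norm by at most $\omega$. Hence $\|s\|\le2\omega\|\delta\|\le\|\delta\|$. The two values of $u^k$ differ by at most $\theta_k(\delta_k+s_k)$. By (1) and (3),

$$\operatorname{Lip}\mathcal F_i\le1+\omega+\frac{400N^2}{T^2}+\frac{100N}T\le L,\qquad\operatorname{Lip}(\mathcal F_i-\mathcal F)\le\frac{400K^2}{T^2}+\frac{100K}T\le\frac1{32}.$$

For monotonicity of $\mathcal F$, change the argument of $\nabla\phi(u^k)$ first in block $k$, then in the earlier blocks. The first change contributes a nonnegative inner product, by convexity. The second changes the gradient by at most $4N^2\theta_ks_k$. The skew part contributes zero. So $\mathcal F$ is strongly monotone with constant at least $1-\omega-400\omega N^2/T^2\ge\frac34$. Subtracting $\frac1{32}$ proves the claim for $\mathcal F_i$. □

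**Proof of Theorem 2.** Within an epoch, let $\zeta^*$ be the zero of $\mathcal F$. We follow three errors:

(i) the optimality gap $r=\operatorname{rms}(v_i-z^*)$;

(ii) the trajectory error $X=\operatorname{rms}(\zeta_i-\zeta^*)$;

(iii) the tracking error $Y=\operatorname{rms}(e_i)$, where $e_i=c_i+\mathcal F_i(\zeta^*)$.

Put $V=\max\{X/8,Y\}$ and $\rho=1/(36L)$. We have $Q\Pi=\Pi Q=\Pi$ and $\|Q-\Pi\|\le\rho$. Hence $\|Q\|\le1$, and $\sum_ic_i=\sum_ie_i=0$ throughout.

*One sweep halves $V$.* By (1), (3) and convexity of $\phi$, the systems in step 1 are strong and have the stated size. Lemma 3(d), applied to each block, gives $\|\mathcal F_i(\tilde\zeta_i)+c_i\|\le\frac1{12}\|\tilde\zeta_i-\zeta_i\|$. For $\tilde X=\operatorname{rms}(\tilde\zeta_i-\zeta^*)$, strong monotonicity yields

$$\tfrac12\tilde X\le Y+\tfrac1{12}(\tilde X+X).$$

Marking updated quantities by $+$, we obtain $X^+\le\tilde X\le4V$.

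Let $\bar\zeta$ be the average of the $\zeta_i^+$. Then $\operatorname{rms}(\zeta_i^+-\bar\zeta)\le\rho\tilde X$ and $\|\bar\zeta-\zeta^*\|\le\tilde X$. Step 3 reads

$$e^+=Qe+(Q-I)\big(\mathcal F_i(\zeta_i^+)-\mathcal F_i(\zeta^*)\big)_{i}.$$

By Lemma 4, the last family is within $(L\rho+\frac1{32})\tilde X$, in rms, of the common vector $\mathcal F(\bar\zeta)-\mathcal F(\zeta^*)$. The matrix $Q-I$ annihilates common vectors, so

$$Y^+\le\rho V+2\big(L\rho+\tfrac1{32}\big)4V\le V/2.$$

Thus $V^+\le V/2$.

*Successive epochs.* Let $r_s,V_s$ be the values at the start of epoch $s$, and set $\mathcal E_s=\max\{r_s,V_s/(8L)\}$. After the prescribed sweeps, $V\le\omega^T\mathcal E_s/32$.

Lemma 2 gives $\|u^T(\zeta^*)-z^*\|\le r_s/2$. Since $u^T$ is a convex combination of blocks, it is $\omega^{-T}$-Lipschitz. Therefore

$$r_{s+1}\le r_s/2+\mathcal E_s/4\le\tfrac34\mathcal E_s.$$

Updating the $v_i$ shifts the maps $\mathcal F_i$ by constants whose rms is $\Delta\le r_s+r_{s+1}\le\frac74\mathcal E_s$. By Lemma 4, $\zeta^*$ moves by at most $2\Delta$, and the family $\mathcal F_i(\zeta^*)$ by at most $(2L+1)\Delta\le3L\Delta$. Hence

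$$V_{s+1}\le\mathcal E_s/32+\tfrac{21}4L\mathcal E_s\le6L\mathcal E_s,$$

and so $\mathcal E_{s+1}\le\frac34\mathcal E_s$.

*Initialization and cost.* At $\zeta^\dagger=(z^*,\dots,z^*)$ we have $\|\mathcal F(\zeta^\dagger)\|\le r_0$ and $\operatorname{rms}(\mathcal F_i(\zeta^\dagger))\le r_0+B$. Thus $\|\zeta^*-\zeta^\dagger\|\le2r_0$, and initially $X\le4r_0$ and $Y\le3Lr_0+B$. It follows that $\mathcal E_0\le r_0+B$, so $O(\log\frac1\epsilon)$ epochs suffice.

An epoch has $O(K\log L)$ sweeps. Each takes $O(\tau\log L)$ rounds and $T\cdot O(1+N/K)=O(N)$ local calls. Finally, $\log L=O(\log(2+N/K))$, and $\log^2(2+t)=O(t)$ for $t\ge\frac12$. □

**Proof of Theorem 3.** We split Nesterov's quadratic chain [21] between distant nodes, following [7, 9]. The directed network is a weight-balanced relative of the construction in [22].

*Networks.* The symmetric network is a path, with $W=I-\frac14\mathcal L$ for its Laplacian $\mathcal L$. Its spectral gap is $\sin^2(\pi/(2n))\ge n^{-2}$.

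For the directed network, set $w_{k+1,k}=k(n-k)/n^2$ and $w_{ir}=1/n^2$ for $r>i$. All other off-diagonal weights are zero. The off-diagonal entries of row $i$ and of column $i$ both sum to $(i(n-i)+i-1)/n^2\le\frac12$. So $W$ can be completed to a doubly stochastic matrix with $w_{ii}\ge\frac12$. For $v\perp\mathbf 1$,

$$\|v\|^2-\|Wv\|^2=\sum_i\sum_{r<s}w_{ir}w_{is}(v_r-v_s)^2\ge\frac1{2n^2}\sum_{i<s}(v_i-v_s)^2=\frac{\|v\|^2}{2n}.$$

Thus $1-\lambda\ge1/(4n)$. In both networks, information moves toward higher indices by at most one node per round.

*Instances.* On $\mathbb R^d$, define $(Cv)_k=v_k-v_{k+1}$, with $v_{d+1}=0$. For the first $n/4$ nodes, let $C_i$ be $C$ with its even rows set to zero. For the last $n/4$ nodes, set the odd rows to zero. For the rest, let $C_i=0$. Then $\|C_i\|^2\le2$, and the averages of $C_i$ and $C_i^\top C_i$ are $C/4$ and $C^\top C/4$.

With $x\in\mathbb R^d$ and $y=(y',y'')\in\mathbb R^{2d}$, set

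$$g_i(x)=\tfrac{\alpha_g}2\|C_ix\|^2,\qquad P_ix=(\sigma_mx,\ \alpha_PC_ix),$$
$$h_i(y)=\tfrac{\ell_2}2\|y'\|^2+\tfrac\mu2\|y''\|^2+\tfrac{\alpha_h}2\|C_iy''\|^2.$$

Choose $\bullet\in\{g,h,P\}$ with $K_\bullet=K$. Put $\alpha_\bullet=\nu_\bullet/8$, and let the other two coefficients vanish. If $\bullet=h$, subtract $\mu y''_1$ from every $h_i$. Otherwise subtract $\mu_xx_1$ from every $g_i$.

The added Hessians lie between $0$ and $(\nu_\bullet/4)I$, and $\mu+\nu_h/4\le\ell_2$. Also $\|P_i\|^2\le\sigma_m^2+2\alpha_P^2\le\sigma_M^2$ and $\|P_i-\overline P\|\le2\alpha_P$. So the instance has the required constants.

The optimality conditions show that each of the three blocks of $z^*$ is a multiple of $v$ or $Cv$, where $v$ solves

$$(I+a^2C^\top C)v=(1,0,\dots,0)^\top.$$

In the cases $g,h,P$, respectively, $a^2$ equals $\alpha_g/(4\mu_x)$, $\alpha_h/(4\mu)$ or $\alpha_P^2/(16\mu_x\mu)$. In every case $a\ge(K-1)/32\ge6$.

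The recurrence gives $v_k\propto\sinh((d+1-k)\vartheta)$, where $2\cosh\vartheta=2+a^{-2}$ and hence $\vartheta\le1/a$. As $d\to\infty$, the normalized vectors $v$ and $Cv$ both converge in $\ell^2$ to a geometric sequence with ratio $e^{-\vartheta}$.

Call the largest index at which some block of a point is nonzero its *depth*. For fixed $t$ and large $d$, every point of depth at most $t$ has error at least $\frac12e^{-t/a}\|z^*\|$. For large $d$, accuracy $\epsilon$ therefore requires

$$\text{depth}\ \ge\ a\log\frac1{2\epsilon}\ \ge\ \frac a2\log\frac1\epsilon\ \ge\ 4.\tag6$$

*Rounds.* The linear terms create depth one. Beyond that, a local operation raises the depth by at most one, and it raises it from $k$ to $k+1$ only if row $k$ of $C_i$ is nonzero. So depth $2k$ is created only in the first quarter of the nodes, and depth $2k+1$ only in the last quarter. Travel from the first quarter to the last takes at least $n/2$ rounds. After $t$ rounds the depth is thus at most $2+4t/n$, and (6) gives $t=\Omega(nK\log\frac1\epsilon)$.

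*Oracle calls.* Use the same instances for any $\bullet\in\{g,h,P\}$, now with $C_i=C$ at every node and $\alpha_\bullet$ equal to $\ell_1/8$, $\ell_2/8$ or $\sigma_M/8$. The nodes are identical and $\|C\|\le2$, so the constants are again respected. The solution has the same form, with $a\ge(N_\bullet-1)/8$. Only the oracle containing $C$ raises the depth beyond one, and it does so by at most one per call. Then (6) gives the three remaining bounds. □

**GT-GDA** transmits matrices, which the span model excludes. The instances for $K_g$ and $K_h$ have identical $P_i$, so exchanging coupling matrices does not avoid these two terms.

## 5. COMPARISON ON EXAMPLES

The comparisons below concern proved bounds; we report no simulations.

**Regularized regression.** In the regression problem of [1], $h_i(y)=\frac12\|y\|^2-\langle b_i,y\rangle$ and $g_i$ is a local regularizer. Thus $\ell_2=\mu=1$ and $\nu_h=0$. With $\gamma=\sigma_M/\sigma_m$, **SL-GDA** halves the error with $O(\gamma)$ products and $O\big(D(1+(\sqrt{\nu_g}+\nu_P)/\sigma_m)\big)$ rounds. The bound of [2] contains $\gamma^6/(1-\lambda)^4$.

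**Ill-conditioned problem with similar data.** Take $\ell_1=\ell_2=\sigma_m=1$, $\sigma_M=2$, $\mu=1/\kappa$ and $\nu_g=\nu_h=\nu_P=\kappa^{-1/2}$. The coefficients of $\log(1/\epsilon)$ have the following orders.

| Method | Rounds | Local oracle calls |
|---|---|---|
| **GT-GDA**, bound of [2] | at least $\kappa^5$ | at least $\kappa^5$ |
| [5] with exact aggregation | $D\kappa^{1/2}$ | $\kappa^{1/2}$ |
| [12], granting its extra convexity assumptions | $D\kappa^{1/2}$ | $\kappa$ |
| **SL-GDA** | $D\kappa^{1/4}$ | $\kappa^{1/2}$ |
| Lower bound (Theorem 3) | $D\kappa^{1/4}$ | $\kappa^{1/2}$ |

## 6. CONCLUSION

We have replaced the qualitative linear convergence result of [1] by matching upper and lower bounds under the same assumptions. **SL-GDA** attains all four optimal costs simultaneously. **TT-GDA** needs no distinguished node and attains the optimal round count, in terms of the spectral gap, on the full class of [1].

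The lower bounds concern span methods and worst-case networks. Both methods need bounds on the problem constants, and their absolute constants are large. We leave open whether one method can combine $O(\tau K\log\frac1\epsilon)$ rounds with the optimal oracle counts on every network.
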